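# THE TYPICAL ORDER OF RUNGE–KUTTA APPROXIMATIONS IN CONTROL CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second-order Runge–Kutta discretizations of a nonlinear optimal control problem whose controls lie in an arbitrary closed convex set. The hypotheses are those of Dontchev, Hager, and Veliov: smooth data, a Lipschitz optimal control, coercivity, and conditions on the coefficients of the scheme. On a uniform mesh with $N=1/h$ intervals, they were known to give a discrete error $O(h)$, and $O(h^2)$ if the derivative of the control has bounded variation. We prove that the error is always $o(h)$, and that it is $o(h^{3/2})$ along a set of integers $N$ of density one. Its mean over $M\le N<2M$ is $O(M^{-2})$ as soon as the derivative of the control has half a derivative in $L^2$. The exponents $1$, $3/2$, and the threshold $1/2$ are optimal. For a two-stage scheme with variable abscissae, a random choice gives order $3/2$ with high probability for every large $N$, and a choice depending on the solution gives order two without further regularity.

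**Key words.** optimal control, control constraints, Runge–Kutta scheme, rate of convergence, Carleson–Hunt theorem, randomized discretization

**AMS subject classifications.** 49M25, 65L06, 65D30

## 1. Introduction.

We determine the rate at which second-order Runge–Kutta approximations converge when the control is restricted to a general closed convex set. Dontchev, Hager, and Veliov [6] considered smooth coercive problems with a Lipschitz optimal control $u^*$. For a class of schemes described in section 2, they proved that the error $E_N$ in the discrete state, costate, and control satisfies

$$E_N\le ch\,\bigl(h+\tau(\dot u^*;h)\bigr),\qquad h=1/N, \tag{1.1}$$

where $\tau$ is the averaged modulus of smoothness. This is of second order if $\dot u^*$ has bounded variation, but only of first order in general. We show that, under the same hypotheses and for the same discrete problem, most meshes do much better. The mean of $E_N$ over $M\le N<2M$ is at most a constant times the *geometric mean* of $h^2$ and the right side of (1.1), taken at $h=1/M$. In particular, the typical order is at least $3/2$. We also prove that $E_N=o(h)$ without any condition on $\dot u^*$, and that both rates are optimal.

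The gain comes from cancellation. The proof of (1.1) adds the absolute values of the local errors, whereas the discrete solution responds only to their signed partial sums. These sums are large when the mesh resonates with oscillations of $\dot u^*$, and a fixed function can resonate with only a few meshes.

The following problem, with $U\subset\mathbf R^2$, illustrates this:

$$\text{minimize }\ \frac12\int_0^1 (u_1(t)-t)^2+u_2(t)^2\,dt\quad\text{subject to}\quad \dot x=u_1,\quad x(0)=0,\quad u(t)\in U. \tag{1.2}$$

Given a positive integer $L$, section 8 provides a compact convex $U$ for which

$$u_1^*(t)=\frac{3t}{8}+\frac{1-\cos 2\pi Lt}{16\pi L}.$$

The implicit midpoint scheme reproduces $u^*$ at the midpoints, so its error in $x(1)$ is the error of the midpoint quadrature rule for $u_1^*$. This error has size $h/(16\pi)$ when $N=L$, and it vanishes for every $N>L$. The bound (1.1) cannot tell these cases apart, since $\tau(\dot u^*;h)$ is of order one throughout $L\le N\le 2L$.

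We briefly review related work. A first-order estimate for Euler's method in nonlinear control constrained problems appears in [5]. Order conditions for Runge–Kutta schemes are derived in [10] and [3], where high order requires a smooth solution. The collocation theories of [11] and [12] allow convex control constraints and require two square integrable derivatives of the state and costate. At that level of regularity, the bound in [11] is of first order in the mesh spacing. Veliov [21] obtains orders above one for control-affine systems without regularity of the control, but his estimates concern optimal values and reachable sets. Variational discretization [13] leaves the control undiscretized and integrates a projected function exactly, which is a different discrete problem. To our knowledge, (1.1) has remained the best estimate for the Runge–Kutta solution under the hypotheses of [6].

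Several of our tools come from other areas. Two-sided error bounds in terms of partial sums of local errors go back to Spijker [19]. That a random number of quadrature nodes can gain half an order is an idea of Bakhvalov [1]; see also [16]. Sums over greatest common divisors are classical in the study of dilated functions [7]. Our lower bounds adapt Nazarov's solution of the coefficient problem [18]. The last section uses Haber's symmetric random quadrature [9] and a rounding argument of Bárány and Grinberg [2]. Randomized Runge–Kutta methods for initial value problems are analyzed in [17].

Section 2 states the problem and the main results, and section 3 proves the inequalities that express the cancellation. Sections 4–6 reduce the discretization error to a signed quadrature error, and section 7 proves the main theorem. Section 8 constructs the examples showing optimality. Section 9 treats variable abscissae.

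## 2. The problem and its discretization.

The control problem is

$$\begin{aligned}&\text{minimize } C(x(1))\\ &\text{subject to}\quad \dot x(t)=f(x(t),u(t)),\quad u(t)\in U\ \text{ a.e. on }[0,1],\quad x(0)=a,\end{aligned}\tag{2.1}$$

where $x\in W^{1,\infty}(\mathbf R^n)$, $u\in L^\infty(\mathbf R^m)$, and $U\subset\mathbf R^m$ is closed and convex. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(0,1)$. Gradients and costates are row vectors. The two assumptions below are those of [6].

**Smoothness.** Problem (2.1) has a local solution $(x^*,u^*)\in W^{2,\infty}\times W^{1,\infty}$. For some $\rho>0$, the first two derivatives of $f$ are Lipschitz on an open set containing the closed balls of radius $\rho$ about the points $(x^*(t),u^*(t))$. The first two derivatives of $C$ are Lipschitz on the ball of radius $\rho$ about $x^*(1)$.

Put $H(x,\psi,u)=\psi f(x,u)$. There is a costate $\psi^*\in W^{2,\infty}$ such that, with $w^*=(x^*,\psi^*,u^*)$,

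$$\dot\psi^*=-\nabla_xH(w^*),\qquad \psi^*(1)=\nabla C(x^*(1)),\tag{2.2}$$

$$\nabla_uH(w^*(t))(v-u^*(t))\ge0\quad\text{for all }v\in U,\ t\in[0,1].\tag{2.3}$$

Let $A,B$ denote $\nabla_xf,\nabla_uf$ along the solution, and let $Q,S,R$ denote $\nabla_{xx}H,\nabla_{xu}H,\nabla_{uu}H$ along $w^*$. With $V=\nabla^2C(x^*(1))$, define

$$\mathcal B(\chi,v)=\chi(1)^{\mathsf T}V\chi(1)+\int_0^1\chi^{\mathsf T}Q\chi+2\chi^{\mathsf T}Sv+v^{\mathsf T}Rv\,dt.$$

**Coercivity.** For some $\alpha>0$, we have $\mathcal B(\chi,v)\ge\alpha\|v\|_2^2$ whenever $v\in L^2$ takes values in $U-U$ and $\dot\chi=A\chi+Bv$, $\chi(0)=0$.

An $s$-stage scheme is specified by coefficients $a_{ij}$, $b_i$ and abscissae $\sigma_i$. Indices with equal abscissae form a *block* $G$, and the stages in a block share one control. Write $\sigma_G$ for the common abscissa, and set

$$b_G=\sum_{i\in G}b_i,\qquad c_i=\sum_ja_{ij},\qquad t_k=kh,\qquad t_{kG}=t_k+\sigma_Gh.$$

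The discrete problem is

$$\begin{aligned}&\text{minimize } C(\mathbf x_N)\\ &\text{subject to}\quad \mathbf x_{k+1}=\mathbf x_k+h\sum_ib_if(\mathbf y_i,\mathbf u_{ki}),\quad \mathbf x_0=a,\\ &\qquad\mathbf y_i=\mathbf x_k+h\sum_ja_{ij}f(\mathbf y_j,\mathbf u_{kj}),\qquad \mathbf u_{ki}=\mathbf u_{kG}\in U\ \text{ for }i\in G,\end{aligned}\tag{2.4}$$

where $0\le k<N$. We assume that

$$\sum_ib_i=1,\qquad\sum_ib_i\sigma_i=\frac12,\qquad0\le\sigma_i\le1,\tag{2.5}$$

and that every block satisfies

$$\text{(a) }\sum_{i\in G}b_ic_i=b_G\sigma_G,\qquad\text{(b) }\sum_i\sum_{j\in G}b_ia_{ij}=b_G(1-\sigma_G),\qquad\text{(c) }b_G>0.\tag{2.6}$$

These are conditions (19) and (20) of [6]. The relation $\sum b_ic_i=1/2$ listed there follows by summing (a).

For small $h$, the stage equations determine the $\mathbf y_i$ locally as functions of $\mathbf x_k$ and $\mathbf u_k=(\mathbf u_{kG})_G$. A step then takes the form $\mathbf x_{k+1}=\mathbf x_k+hf^h(\mathbf x_k,\mathbf u_k)$. With $H^h=\psi f^h$, the discrete costate is defined by

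$$\boldsymbol\psi_k=\boldsymbol\psi_{k+1}+h\nabla_xH^h(\mathbf x_k,\boldsymbol\psi_{k+1},\mathbf u_k),\qquad\boldsymbol\psi_N=\nabla C(\mathbf x_N).\tag{2.7}$$

As in [6], the error of a discrete solution is measured by

$$E_N=\max_k|\mathbf x_k^h-x^*(t_k)|+\max_k|\boldsymbol\psi_k^h-\psi^*(t_k)|+\max_{k,G}|\mathbf u^h_{kG}-u^*(t_{kG})|.$$

Our estimates involve the signed quadrature errors of $z^*=(x^*,\psi^*)$,

$$\mathbf d_k=z^*(t_k)-z^*(0)-h\sum_{l<k}\sum_Gb_G\dot z^*(t_{lG}),\qquad\mathcal D_N=\max_{0\le k\le N}|\mathbf d_k|,$$

and the integral moduli of continuity

$$\omega_p(v;h)=\sup_{0<\delta\le h}\left(\int_0^{1-\delta}|v(t+\delta)-v(t)|^p\,dt\right)^{1/p},\qquad p=1,2.$$

The modulus $\tau(v;h)$ in (1.1) is the integral over $t\in[0,1]$ of the oscillation of $v$ on $[t-h/2,t+h/2]\cap[0,1]$. Consequently,

$$\omega_1(v;h)\le\tau(v;h),\qquad\omega_2(v;h)^2\le2\|v\|_\infty\,\omega_1(v;h).\tag{2.8}$$

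Unlike $\tau$, both $\omega_1$ and $\omega_2$ tend to zero with $h$ for every $v\in L^\infty$.

Except in section 8, the generic constant $c$ and the threshold $N_0$ depend only on $n$, $m$, $\rho$, $\alpha$, the scheme, the Lipschitz constant of $u^*$, and the bounds and Lipschitz constants of $f$, $\nabla f$, $\nabla^2 f$, $\nabla C$, $\nabla^2C$. They have no further dependence on $U$.

**Theorem 2.1.** *Assume smoothness, coercivity, (2.5), and (2.6). For every $N\ge N_0$, problem (2.4) has a strict local minimizer, with costate given by (2.7), such that*

$$c^{-1}\mathcal D_N-h^2\le E_N\le c(\mathcal D_N+h^2)\tag{2.9}$$

*and*

$$E_N\le ch\bigl(h+\omega_1(\dot u^*;h)\bigr).\tag{2.10}$$

*Moreover, for every $M\ge N_0$,*

$$\frac1M\sum_{N=M}^{2M-1}E_N\le cM^{-3/2}\bigl(M^{-1/2}+\omega_2(\dot u^*;1/M)\bigr).\tag{2.11}$$

*In particular, $E_N=o(N^{-1})$, and $E_N=o(N^{-3/2})$ along a set of integers of density one.*

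The minimizer is the only stationary point in a mesh-independent neighborhood of the solution, so it is the one studied in [6]. By (2.8), estimate (2.10) contains (1.1), and (2.11) gives the geometric mean bound announced in the introduction.

The mean error is of second order whenever $\omega_2(\dot u^*;h)=O(h^{1/2})$. This is what we mean by half a derivative in $L^2$. It holds if $\dot u^*$ has bounded variation, lies in $H^{1/2}$, or is Hölder continuous with exponent $1/2$. In the last case, (1.1) gives only $O(h^{3/2})$. If $\dot u^*$ has total variation $\mathcal V$, the order remains two, but the factor $1+\mathcal V$ supplied by (1.1) is replaced in the mean by $(1+\mathcal V)^{1/2}$.

The next theorem shows that these rates cannot be improved. We call a problem *admissible* if it satisfies the smoothness and coercivity conditions.

**Theorem 2.2.** *Fix any scheme satisfying (2.5) and (2.6).*

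*(a) For every positive sequence $\epsilon_N\to0$, there is an admissible problem with $u^*\in C^1$ and $\limsup NE_N/\epsilon_N=\infty$.*

*(b) Let $\eta_N$ be positive and nonincreasing. There is an admissible problem with $\liminf N^{3/2}E_N/\eta_N>0$ if and only if $\sum\eta_N^2/N<\infty$.*

*(c) For every $0<\theta<1/2$, there is an admissible problem with $\omega_2(\dot u^*;h)=O(h^\theta)$ and $\liminf N^{3/2+\theta}E_N>0$.*

For example, the error can stay above a positive multiple of $N^{-3/2}/\log N$ on all sufficiently fine uniform meshes. It can never stay above a positive multiple of $N^{-3/2}/\sqrt{\log N}$.

## 3. Abstract setting.

In this section, $K$ is a real, bounded, 1-periodic function whose Fourier coefficients satisfy

$$\hat K(0)=0,\qquad|\hat K(j)|\le\frac1{2|j|}\quad(j\ne0).\tag{3.1}$$

For a real vector-valued $v\in L^2(0,1)$, define

$$T_N(v)=\sup_{0\le t\le1}\left|\int_0^tK(Ny)v(y)\,dy\right|,\qquad\Lambda_\nu(v)=\sup_{0\le t\le1}\left|\int_0^te^{-2\pi i\nu y}v(y)\,dy\right|.$$

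We use the Carleson–Hunt theorem [4], [15] in its form for the real line; see [8, Chap. 6].

**Proposition 3.1.** *There is an absolute constant $c$ such that, for all $v\in L^2(\mathbf R)$,*

$$\int_{\mathbf R}\ \sup_{t>0}\left|\int_{-t}^te^{-2\pi i\xi y}v(y)\,dy\right|^2d\xi\le c\int_{\mathbf R}|v|^2dy.$$

**Lemma 3.2.** *For $v\in L^2(0,1)$, we have $\sum_{\nu\ge1}\Lambda_\nu(v)^2\le c\|v\|_2^2$. If $v$ is bounded and $M\ge1$ is an integer, then*

$$\Bigl(\sum_{\nu\ge M}\Lambda_\nu(v)^2\Bigr)^{1/2}\le c\bigl(M^{-1/2}\|v\|_\infty+\omega_2(v;1/M)\bigr).\tag{3.2}$$

*Proof.* Extend $v$ by zero and put $F_t(\xi)=\int_0^te^{-2\pi i\xi y}v(y)\,dy$. Then

$$|F_t(\nu)|\le\int_\nu^{\nu+1}|F_t(\xi)|+|F_t'(\xi)|\,d\xi,$$

and $F_t'$ is the same transform of $-2\pi iyv(y)$. Take the supremum over $t$, square, and sum over $\nu$. The first assertion follows from the Schwarz inequality and Proposition 3.1, applied to the components of $v$ and $yv$.

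For the second assertion, let $\Omega=M^{-1/2}\|v\|_\infty+\omega_2(v;1/M)$. Then $\|v(\cdot+\delta)-v\|_2\le\Omega$ for $0<\delta\le1/M$. Hence $v_0(t)=M\int_0^{1/M}v(t+y)\,dy$ satisfies

$$\|v-v_0\|_2\le\Omega,\qquad\|\dot v_0\|_2\le M\Omega,\qquad\|v_0\|_\infty\le\|v\|_\infty.$$

Integration by parts gives

$$\Lambda_\nu(v)\le\Lambda_\nu(v-v_0)+\frac{2\|v\|_\infty+\Lambda_\nu(\dot v_0)}{2\pi\nu}.$$

Now apply the first assertion to $v-v_0$ and $\dot v_0$, and use $\sum_{\nu\ge M}\nu^{-2}\le2/M$. ∎

A single frequency $\nu$ affects every mesh for which $N$ divides $\nu$. To account for this, we associate with nonnegative weights $\mu_N$ the sequence

$$\gamma_\nu=\sum_{jN=\nu}\frac{\mu_N}{j},\qquad\nu\ge1.\tag{3.3}$$

**Lemma 3.3.** *If $\mu_N=1$ for $M\le N<2M$ and $\mu_N=0$ otherwise, then $\sum\gamma_\nu^2\le cM$. If $\mu_N=\eta_NN^{-1/2}$ with $\eta_N\ge0$ nonincreasing, then $\sum\gamma_\nu^2\le c\sum\eta_N^2/N$.*

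*Proof.* Write $N=dp$ and $N'=dq$, where $d=\gcd(N,N')$. The common multiples of $N$ and $N'$ are the multiples of $dpq$, so

$$\sum_\nu\gamma_\nu^2=\sum_{N,N'}\mu_N\mu_{N'}\sum_{l\ge1}\frac{NN'}{(l\,dpq)^2}\le\frac{\pi^2}6\sum_{d\ge1}\Bigl(\sum_{p\ge1}\frac{\mu_{dp}}p\Bigr)^2.$$

In the first case, the inner sum vanishes for $d\ge2M$. Otherwise it is the sum of $1/p$ over $M/d\le p<2M/d$, which is at most $1$. In the second case, it is at most $\eta_dd^{-1/2}\sum_p p^{-3/2}$. ∎

**Proposition 3.4.** *For $v\in L^\infty(0,1)$ and $M\ge1$,*

$$\sum_{N=M}^{2M-1}T_N(v)\le c\bigl(\|v\|_\infty+M^{1/2}\omega_2(v;1/M)\bigr).\tag{3.4}$$

*For every nonincreasing sequence $\eta_N\ge0$ with $\sum\eta_N^2/N<\infty$,*

$$\sum_N\eta_NN^{-1/2}\,T_N(v)\le c\|v\|_2\Bigl(\sum_N\eta_N^2/N\Bigr)^{1/2}.\tag{3.5}$$

*Proof.* The Fourier series of $K(N\cdot)$ converges in $L^2$, and $\Lambda_{-\nu}(v)=\Lambda_\nu(v)$. By (3.1), $T_N(v)\le\sum_{j\ge1}\Lambda_{jN}(v)/j$. Therefore

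$$\sum_N\mu_NT_N(v)\le\sum_\nu\gamma_\nu\Lambda_\nu(v).$$

Apply the Schwarz inequality and Lemmas 3.2 and 3.3. For (3.4), observe that $\gamma_\nu=0$ when $\nu<M$, so that (3.2) applies. ∎

## 4. Analysis of the residual.

In sections 4–6, the hypotheses of Theorem 2.1 are in force and $h$ is small. With a view to section 9, we allow the scheme to change from one interval to the next. Each scheme must satisfy (2.5) and (2.6), with a common bound on $s$, $|a_{ij}|$, $|b_i|$, and $1/b_G$. The constants depend on the schemes only through this bound.

Let $W_k$ be the convex set of pairs $(x,\mathbf u)$ with $|x-x^*(t_k)|\le\rho/4$ and $|\mathbf u_G-u^*(t_k)|\le\rho/4$ for every $G$. On $W_k$, the contraction principle gives a unique solution of the stage equations with $|\mathbf y_i-x|\le\rho/4$. It is twice continuously differentiable in $(x,\mathbf u)$. Differentiating the stage equations shows that $\mathbf y_i-x$ and its first two derivatives are $O(h)$. Since $\nabla^2f$ is Lipschitz, the chain rule yields

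$$\Bigl\|f^h(x,\mathbf u)-\sum_Gb_Gf(x,\mathbf u_G)\Bigr\|_{C^2(W_k)}\le ch.\tag{4.1}$$

Define

$$\mathbf u^*_{kG}=u^*(t_{kG}),\qquad\mathbf w_k^*=(x^*(t_k),\psi^*(t_{k+1}),\mathbf u_k^*),\qquad F_k=(f^h,-\nabla_xH^h).$$

The following computation is essentially that of [6, sect. 4], stopped before the quadrature error is estimated.

**Lemma 4.1.** *Uniformly in $k$ and $G$,*

$$F_k(\mathbf w_k^*)=\sum_Gb_G\dot z^*(t_{kG})+O(h^2),\tag{4.2}$$

$$\nabla_{u_G}H^h(\mathbf w_k^*)=b_G\nabla_uH(w^*(t_{kG}))+O(h^2).\tag{4.3}$$

*Proof.* Write $A_k=A(t_k)$ and $B_k=B(t_k)$. The stage equations and their derivatives at $(x^*(t_k),\mathbf u_k^*)$ give

$$\mathbf y_i=x^*(t_{kG})+h(c_i-\sigma_G)\dot x^*(t_k)+O(h^2)\quad(i\in G),$$

$$\nabla_x\mathbf y_i=I+hc_iA_k+O(h^2),\qquad\nabla_{u_G}\mathbf y_i=h\sum_{j\in G}a_{ij}B_k+O(h^2).$$

Let $\Phi$ be any of $f$, $\nabla_xf$, $\nabla_uf$, and expand it about $(x^*(t_{kG}),u^*(t_{kG}))$. The linear terms cancel by (2.6)(a), leaving

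$$\sum_{i\in G}b_i\Phi(\mathbf y_i,\mathbf u_{kG}^*)=b_G\Phi(x^*(t_{kG}),u^*(t_{kG}))+O(h^2).$$

The case $\Phi=f$ proves the state part of (4.2).

For the derivatives, use the other two cases, condition (2.6)(b), and the identity $\sum b_ic_i=\sum b_G(1-\sigma_G)$. These give

$$\nabla_xf^h=\sum_Gb_G\bigl(I+h(1-\sigma_G)A_k\bigr)A(t_{kG})+O(h^2),$$

$$\nabla_{u_G}f^h=b_G\bigl(I+h(1-\sigma_G)A_k\bigr)B(t_{kG})+O(h^2).$$

By (2.2), $\psi^*(t_{k+1})(I+h(1-\sigma_G)A_k)=\psi^*(t_{kG})+O(h^2)$. Multiplying the last two displays on the left by $\psi^*(t_{k+1})$ completes the proof. ∎

The Peano kernel of the quadrature rule is the 1-periodic function given on $[0,1)$ by

$$K(t)=1-t-\sum_{G:\,\sigma_G>t}b_G.\tag{4.4}$$

By (2.5) and (2.6)(c), $|K|\le1$ and $K$ has mean zero. Its distributional derivative on the circle is $\sum b_G\delta_{\sigma_G}-1$. Thus $K$ satisfies (3.1) and is not the zero function.

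For Lipschitz $\phi$, substitution of $\phi(t)=\phi(0)+\int_0^t\dot\phi$ gives $\int_0^1\phi-\sum b_G\phi(\sigma_G)=\int_0^1K\dot\phi$. After scaling,

$$\mathbf d_{k+1}-\mathbf d_k=h\int_{t_k}^{t_{k+1}}K(Nt)\,\ddot z^*(t)\,dt.\tag{4.5}$$

Let $\Pi$ be the operator that replaces a function by its mean on each mesh interval. Since $K$ has mean zero,

$$|\mathbf d_{k+1}-\mathbf d_k|\le\beta_k:=h\int_{t_k}^{t_{k+1}}|\ddot z^*-\Pi\ddot z^*|\,dt\le ch^2.\tag{4.6}$$

In particular, $\Delta:=\mathcal D_N+h^2$ satisfies $\Delta\le ch$.

## 5. Stability and discrete coercivity.

On discrete controls we use the maximum norm $\|\cdot\|_\infty$ and the inner product

$$\langle\mathbf u,\mathbf v\rangle=h\sum_{k,G}b_G\,\mathbf u_{kG}^{\mathsf T}\mathbf v_{kG},$$

whose norm is denoted by $\|\cdot\|_2$. Let $\mathcal U_r$ be the compact convex set of controls with all entries in $U$ and $\|\mathbf u-\mathbf u^*\|_\infty\le r$. All constants below are independent of $r$, provided $r$ is small.

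A control $\mathbf u\in\mathcal U_r$ generates a state and costate $\mathbf z_k=(\mathbf x_k,\boldsymbol\psi_k)$. Put $\mathbf w_k=(\mathbf x_k,\boldsymbol\psi_{k+1},\mathbf u_k)$ and $\mathbf e_k=z^*(t_k)-\mathbf z_k$. Since $\mathbf z_{k+1}-\mathbf z_k=hF_k(\mathbf w_k)$, summation of (4.2) gives

$$\mathbf e_k-\mathbf e_0=\mathbf d_k+h\sum_{l<k}\bigl(F_l(\mathbf w_l^*)-F_l(\mathbf w_l)\bigr)+O(h^2).\tag{5.1}$$

**Lemma 5.1.** *For small $r$ and $h$, the state and costate are well defined for every $\mathbf u\in\mathcal U_r$, and*

$$\max_k|\mathbf e_k|\le c(\Delta+\|\mathbf u-\mathbf u^*\|_2).\tag{5.2}$$

*Proof.* The state part of (5.1) does not involve the costate, and the state part of $\mathbf e_0$ vanishes. As long as the iterates lie in the sets $W_l$, the maps $f^h$ are uniformly Lipschitz by (4.1). The discrete Gronwall inequality therefore bounds the state error by the right side of (5.2). This bound is $O(h+r)$, so by induction the iterates remain in the interiors of the sets $W_l$.

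The costate is bounded by (2.7), and its error at $k=N$ is at most $c$ times the state error. Subtract (5.1) at $k$ from (5.1) at $N$. Since $|\mathbf d_N-\mathbf d_k|\le2\mathcal D_N$, the Gronwall inequality in reverse time gives the remaining part of (5.2). ∎

Let $J(\mathbf u)=C(\mathbf x_N)$, and let $\mathcal L$ be the linear span of $U-U$. The symmetric convex set $U-U$ contains a neighborhood of zero in $\mathcal L$. By homogeneity, the coercivity inequality holds for all bounded measurable $v$ with values in $\mathcal L$. Taking $v$ constant on a shrinking interval and zero elsewhere, we also obtain

$$v^{\mathsf T}R(t)v\ge\alpha|v|^2\quad\text{for all }v\in\mathcal L,\ t\in[0,1].\tag{5.3}$$

**Lemma 5.2.** *For small $r$ and $h$, we have $J''(\mathbf u)[\mathbf v,\mathbf v]\ge\frac\alpha2\|\mathbf v\|_2^2$ whenever $\mathbf u\in\mathcal U_r$ and the entries of $\mathbf v$ lie in $\mathcal L$.*

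*Proof.* Let $\boldsymbol\chi_0=0$ and $\boldsymbol\chi_{k+1}=\boldsymbol\chi_k+h(\nabla_xf^h\boldsymbol\chi_k+\nabla_{\mathbf u}f^h\mathbf v_k)$, with the derivatives evaluated at $(\mathbf x_k,\mathbf u_k)$. Differentiating twice and using (2.7) gives

$$J''(\mathbf u)[\mathbf v,\mathbf v]=\boldsymbol\chi_N^{\mathsf T}\nabla^2C(\mathbf x_N)\boldsymbol\chi_N+h\sum_k\nabla^2_{(x,\mathbf u)}H^h(\mathbf w_k)\bigl[(\boldsymbol\chi_k,\mathbf v_k),(\boldsymbol\chi_k,\mathbf v_k)\bigr].\tag{5.4}$$

Divide $[t_k,t_{k+1}]$ into subintervals of lengths $hb_G$, and let $v$ equal $\mathbf v_{kG}$ on the subinterval belonging to $G$. Then $\|v\|_2=\|\mathbf v\|_2$. Let $\chi$ solve $\dot\chi=A\chi+Bv$, $\chi(0)=0$. Both $\chi$ and $\boldsymbol\chi$ are bounded by $c\|\mathbf v\|_2$, and the oscillation of $\chi$ on a mesh interval is at most $ch^{1/2}\|\mathbf v\|_2$.

By (4.1) and (5.2), for $t\in[t_k,t_{k+1}]$,

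$$\nabla_xf^h=A(t)+O(r+h),\qquad\nabla_{u_G}f^h=b_GB(t)+O(r+h).$$

Comparing the equations for $\chi$ and $\boldsymbol\chi$ by the Gronwall inequality, we find

$$|\chi(t)-\boldsymbol\chi_k|\le c(r+h^{1/2})\|\mathbf v\|_2,\qquad t\in[t_k,t_{k+1}].\tag{5.5}$$

Again by (4.1) and (5.2), the sum in (5.4), including its factor $h$, equals

$$\sum_k\int_{t_k}^{t_{k+1}}\boldsymbol\chi_k^{\mathsf T}Q\boldsymbol\chi_k+2\boldsymbol\chi_k^{\mathsf T}Sv+v^{\mathsf T}Rv\,dt+O\bigl((r+h)\|\mathbf v\|_2^2\bigr),$$

and $\nabla^2C(\mathbf x_N)=V+O(r+h)$. With (5.5), this yields

$$|J''(\mathbf u)[\mathbf v,\mathbf v]-\mathcal B(\chi,v)|\le c(r+h^{1/2})\|\mathbf v\|_2^2.$$

The lemma follows from coercivity. ∎

## 6. Local optimality.

**Proposition 6.1.** *There is a fixed $r>0$ such that, for all small $h$, problem (2.4) has exactly one stationary control $\mathbf u^h$ in $\mathcal U_r$. It is a strict local minimizer, and (2.9) holds.*

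*Proof.* The gradient of $J$ with respect to $\langle\cdot,\cdot\rangle$ has entries $\mathbf p_{kG}(\mathbf u)=b_G^{-1}\nabla_{u_G}H^h(\mathbf w_k)$. We claim that, for $\mathbf u=\mathbf u^*+\mathbf v\in\mathcal U_r$,

$$\bigl|\mathbf p_{kG}(\mathbf u)-\nabla_uH(w^*(t_{kG}))-\mathbf v_{kG}^{\mathsf T}R(t_{kG})\bigr|\le c(\Delta+\|\mathbf v\|_2)+c(r+h)\|\mathbf v\|_\infty.\tag{6.1}$$

By (5.2), replacing $(\mathbf x_k,\boldsymbol\psi_{k+1})$ with $(x^*(t_k),\psi^*(t_{k+1}))$ changes $\mathbf p_{kG}$ by at most $c(\Delta+\|\mathbf v\|_2)$. By (4.1), the derivative of the resulting expression with respect to $\mathbf u_{kG'}$ is $R(t_{kG})+O(r+h)$ if $G'=G$, and $O(h)$ otherwise. Its value at $\mathbf u_k^*$ is given by (4.3). This proves (6.1).

By Lemma 5.2, $J$ is strongly convex on $\mathcal U_r$. Let $\mathbf u^h=\mathbf u^*+\mathbf v$ be its unique minimizer there. Since $\mathcal U_r$ is a product of convex sets, optimality and (2.3) give

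$$\mathbf p_{kG}(\mathbf u^h)\mathbf v_{kG}\le0\le\nabla_uH(w^*(t_{kG}))\mathbf v_{kG}\quad\text{for all }k,G.\tag{6.2}$$

Combine Lemma 5.2, (6.2), and (6.1) at $\mathbf u^*$ to obtain

$$\tfrac\alpha2\|\mathbf v\|_2^2\le\langle\mathbf p(\mathbf u^h)-\mathbf p(\mathbf u^*),\mathbf v\rangle\le-\langle\mathbf p(\mathbf u^*),\mathbf v\rangle\le c\Delta\|\mathbf v\|_2.$$

Hence $\|\mathbf v\|_2\le c\Delta$. Next, (5.3), (6.1), and (6.2) imply

$$\alpha|\mathbf v_{kG}|\le c\Delta+c(r+h)\|\mathbf v\|_\infty.$$

Fix $r$ so that $c(r+h)\le\alpha/2$ for small $h$. Then $\|\mathbf v\|_\infty\le c\Delta\le ch$, which is less than $r$ when $h$ is small.

Thus every feasible control near $\mathbf u^h$ belongs to $\mathcal U_r$, and $\mathbf u^h$ is a strict local minimizer of (2.4). By convexity, any stationary control in $\mathcal U_r$ minimizes $J$ there, so it equals $\mathbf u^h$. Lemma 5.1 now gives $E_N\le c\Delta$. Conversely, (5.1) and the Lipschitz continuity of $F_l$ give $|\mathbf d_k|\le c(E_N+h^2)$ for every $k$. ∎

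## 7. Proof of Theorem 2.1.

Proposition 6.1 provides the minimizer and (2.9). Differentiating the state and costate equations, we obtain $\ddot z^*=\Gamma_0+\Gamma_1\dot u^*$, where $\Gamma_0$ and $\Gamma_1$ are Lipschitz functions of $t$. Hence

$$\omega_p(\ddot z^*;h)\le c\bigl(h+\omega_p(\dot u^*;h)\bigr),\qquad p=1,2.\tag{7.1}$$

By Jensen's inequality, every $v\in L^p$ satisfies

$$\|v-\Pi v\|_p^p\le\frac1h\sum_k\int_{t_k}^{t_{k+1}}\!\!\int_{t_k}^{t_{k+1}}|v(t)-v(y)|^p\,dy\,dt\le2\,\omega_p(v;h)^p.\tag{7.2}$$

Summing (4.6) gives $\mathcal D_N\le2h\,\omega_1(\ddot z^*;h)$. Together with (2.9) and (7.1), this proves (2.10), and hence $E_N=o(h)$.

Since the same scheme is used on every interval, (4.5) gives $\mathcal D_N\le hT_N(\ddot z^*)$. Therefore

$$NE_N\le c\bigl(T_N(\ddot z^*)+N^{-1}\bigr).\tag{7.3}$$

Sum over $M\le N<2M$, apply (3.4) and (7.1), and divide by $M^2$. The result is (2.11).

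Finally, let $m_l$ be the mean of $N^{3/2}E_N$ over $2^l\le N<2^{l+1}$. By (2.11), $m_l\to0$. In each such range, discard the integers with $N^{3/2}E_N>m_l^{1/2}$. They form a proportion at most $m_l^{1/2}$ of the range. The remaining integers have density one, and $N^{3/2}E_N\to0$ along them. ∎

## 8. Examples.

We now prove Theorem 2.2. Constants in this section may depend on the given problem and sequences. The first lemma shows that the hypotheses place essentially no restriction on $\dot u^*$ beyond boundedness, even for planar control sets.

**Lemma 8.1.** *Let $g$ be measurable on $[0,1]$ with $|g|\le1$. There is a compact convex $U\subset\mathbf R^2$ such that the problem*

$$\text{minimize }x_3(1),\qquad\dot x_1=1,\quad\dot x_2=u_1,\quad\dot x_3=\tfrac12\bigl((u_1-x_1)^2+u_2^2\bigr),\quad x(0)=0,\quad u\in U,$$

*is admissible and $\dot u_1^*=(3+g)/8$. Moreover, $\dot u^*$ is continuous if $g$ is, $\omega_2(\dot u^*;h)\le c(h+\omega_2(g;h))$, and, for some $c_0>0$ and all large $N$,*

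$$E_N\ge\frac{c_0}N\left|\int_0^1K(Nt)g(t)\,dt\right|-\frac1{N^2}.\tag{8.1}$$

*Proof.* Put $\phi(t)=\int_0^t(3+g)/8$ and $\ell=\phi(1)$. The inverse function $\vartheta:[0,\ell]\to[0,1]$ satisfies $2\le\vartheta'\le4$ a.e. and $0\le\vartheta(y)-y\le1$. Define

$$W(y)=\Bigl(1+2\int_0^y(\vartheta(y')-y')\,dy'\Bigr)^{1/2}.$$

Then $1\le W\le\sqrt2$ and $WW'=\vartheta-y$. Hence $W'$ is Lipschitz, $0\le W'\le1$, and

$$WW''=\vartheta'-1-(W')^2\ge0\quad\text{a.e.}$$

Thus $W$ is convex, and so is the compact set

$$U=\{u:\ 0\le u_1\le\ell,\ \ W(u_1)\le u_2\le2\}.$$

For $y=\phi(t)$, we have $(t,0)-(y,W(y))=W(y)\,(W'(y),-1)$, which is an outer normal to $U$ at $(y,W(y))$. The projection of $(t,0)$ onto $U$ is therefore $u^*(t)=(\phi(t),W(\phi(t)))$. Since $x_1(t)=t$, this Lipschitz function is the optimal control.

The data are polynomials, so smoothness holds. The first component of the linearized state vanishes and $\psi_3^*=1$, so $\mathcal B(\chi,v)=\|v\|_2^2$ and coercivity holds. The assertions about $\dot u^*$ follow from $\dot u^*=\dot\phi\,(1,W'(\phi))$. Finally, by (4.5), the $x_2$ component of $\mathbf d_N$ is $\frac h8\int_0^1K(Nt)g(t)\,dt$. Now (8.1) follows from (2.9). ∎

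We need one function $g$ that correlates with all the dilates $K_N=K(N\cdot)$. We use Nazarov's extremal choice of signs [18], with the sequence (3.3) taking the place of a Bessel inequality.

**Lemma 8.2.** *Suppose that $\mu_N>0$ and that the sequence (3.3) is square summable. There are $c_1>0$ and a measurable $g$ with $|g|\le1$ such that*

$$\left|\int_0^1K_Ng\,dt\right|\ge c_1\mu_N\quad\text{for all }N,\qquad\omega_2(g;h)^2\le c\sum_\nu\min(1,\nu h)^2\gamma_\nu^2.\tag{8.2}$$

*Proof.* Fix an integer $P$, and consider the sums $p=\sum_{N\le P}\varepsilon_N\mu_NK_N$ with signs $\varepsilon_N=\pm1$. By (3.1), each of them has mean zero and satisfies $|\hat p(\pm\nu)|\le\gamma_\nu/2$. Thus $\|p\|_2^2\le\Gamma/2$, where $\Gamma=\sum\gamma_\nu^2$.

Let $\Psi$ be a primitive of $\arctan$, and choose the signs to maximize $\int_0^1\Psi(p)\,dt$. Reversing the $N$th sign gives $\tilde p=p-2\varepsilon_N\mu_NK_N$. Between $p$ and $\tilde p$, we have $\Psi''\ge(1+p^2+\tilde p^2)^{-1}$. By maximality and Taylor's formula,

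$$0\ge-2\varepsilon_N\mu_N\int_0^1K_N\arctan p\,dt+2\mu_N^2\int_0^1\frac{K_N^2}{1+p^2+\tilde p^2}\,dt.$$

By the Schwarz inequality, the last integral is at least $\|K\|_1^2/(1+\Gamma)$. Hence $g_P=\frac2\pi\arctan p$ satisfies the first inequality of (8.2) for $N\le P$, with $c_1$ independent of $P$.

The function $g_P$ also satisfies the second inequality, by Parseval's identity for $p$ and the Lipschitz continuity of $\arctan$. Both inequalities, and the bound $|g_P|\le1$, pass to a weak $L^2$ limit of a subsequence as $P\to\infty$. ∎

*Proof of Theorem 2.2.* (a) On $C[0,1]$, consider the functionals

$$g\mapsto(\epsilon_N+1/N)^{-1}\int_0^1K_Ng\,dt.$$

Their norms $\|K\|_1/(\epsilon_N+1/N)$ tend to infinity. By the uniform boundedness principle, they are unbounded at some continuous $g$ with $|g|\le1$. The claim follows from (8.1).

(b) Suppose that $\sum\eta_N^2/N<\infty$, and take $\mu_N=(\eta_N+N^{-1/4})N^{-1/2}$. By Lemma 3.3, Lemma 8.2 applies. Then (8.1) gives $E_N\ge c_0c_1\mu_N/N-N^{-2}$. Since $\mu_N/N\ge N^{-7/4}$, the last term is negligible, and $\liminf N^{3/2}E_N/\eta_N>0$.

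Conversely, suppose that an admissible problem has $E_N\ge c_2\eta_NN^{-3/2}$ for all $N>N_1\ge N_0$, where $c_2>0$. Put $\Sigma_P=\sum_{N\le P}\eta_N^2/N$. Apply (7.3), and then (3.5) to the sequence $\eta$ truncated at $P$. This gives

$$c_2(\Sigma_P-\Sigma_{N_1})\le\sum_{N_1<N\le P}\eta_NN^{1/2}E_N\le c\sum_{N\le P}\eta_NN^{-1/2}\bigl(T_N(\ddot z^*)+N^{-1}\bigr)\le c\,\Sigma_P^{1/2}.$$

Hence $\Sigma_P$ is bounded.

(c) Take $\mu_N=N^{-1/2-\theta}$ and put $\beta=1/2-\theta>0$. Then $\gamma_\nu=\nu^{-1/2-\theta}\sum_{j\mid\nu}j^{-\beta}$. For $X\ge1$,

$$\sum_{\nu\le X}\Bigl(\sum_{j\mid\nu}j^{-\beta}\Bigr)^2\le X\sum_{j,j'}\frac{(jj')^{-\beta}}{\operatorname{lcm}(j,j')}\le X\sum_{d,p,q}d^{-1-2\beta}(pq)^{-1-\beta}\le cX.$$

Thus $\sum_{X\le\nu<2X}\gamma_\nu^2\le cX^{-2\theta}$. Summing over dyadic ranges in (8.2) gives $\omega_2(g;h)=O(h^\theta)$. By Lemma 8.1, $\omega_2(\dot u^*;h)=O(h^\theta)$ and $E_N\ge c_0c_1N^{-3/2-\theta}-N^{-2}$. Since $\theta<1/2$, the last term is negligible. ∎

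## 9. Variable abscissae.

Theorem 2.1 does not identify the exceptional values of $N$, and by Theorem 2.2 a fixed scheme can fall short of second order on all fine uniform meshes. Both obstacles can be avoided by varying the abscissae. Consider the two-stage diagonally implicit family

$$(a_{ij})=\begin{bmatrix}\xi&0\\1-2\xi&\xi\end{bmatrix},\qquad b=\begin{bmatrix}1/2\\1/2\end{bmatrix},\qquad\sigma=\begin{bmatrix}\xi\\1-\xi\end{bmatrix},\qquad0\le\xi\le\tfrac12.\tag{9.1}$$

Here $c_i=\sigma_i$ and $\sum_ib_ia_{ij}=b_j(1-\sigma_j)$. Hence (2.5) and (2.6) hold, with $b_G\ge1/2$. We use the parameter $\xi_k$ on $[t_k,t_{k+1}]$. For $N\ge N_0$, Proposition 6.1 provides a strict local minimizer satisfying (2.9), with $c$ and $N_0$ independent of the parameters.

**Theorem 9.1.** *Assume smoothness and coercivity, and let $N\ge N_0$.*

*(a) Let the $\xi_k$ be independent and uniformly distributed on $[0,1/2]$. For every $\lambda\ge1$, with probability at least $1-4n\,e^{-\lambda^2/2}$,*

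$$E_N\le c\lambda h^{3/2}\bigl(h^{1/2}+\omega_2(\dot u^*;h)\bigr).$$

*(b) There are parameters $\xi_0,\dots,\xi_{N-1}\in[0,1/2]$, depending on the solution, for which $E_N\le ch^2$.*

*Proof.* The increment $\mathbf d_{k+1}-\mathbf d_k$ equals $\delta_k(\xi_k)$, where

$$\delta_k(\xi)=\int_{t_k}^{t_{k+1}}\dot z^*\,dt-\frac h2\bigl(\dot z^*(t_k+\xi h)+\dot z^*(t_{k+1}-\xi h)\bigr).$$

This function has mean zero over $[0,1/2]$, and $|\delta_k|\le\beta_k\le ch^2$ by (4.6).

(a) By the Schwarz inequality, (7.1), and (7.2),

$$\sum_k\beta_k^2\le h^3\|\ddot z^*-\Pi\ddot z^*\|_2^2\le ch^3\bigl(h+\omega_2(\dot u^*;h)\bigr)^2.$$

Hoeffding's maximal inequality [14] states that the partial sums of independent centered variables, the $k$th bounded in absolute value by $\beta_k$, leave the interval $[-\lambda(\sum\beta_k^2)^{1/2},\lambda(\sum\beta_k^2)^{1/2}]$ with probability at most $2e^{-\lambda^2/2}$. Apply it to each of the $2n$ components of $\mathbf d_k$, and use (2.9).

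(b) We follow the rounding argument of [2]. The compact set $Y_k=\delta_k([0,1/2])\subset\mathbf R^{2n}$ contains zero in its convex hull. We use the Shapley–Folkman lemma [20]: a sum of points $y_l\in\operatorname{conv}Y_l$ can be rewritten as a sum of the same kind in which $y_l\in Y_l$ for all but at most $2n$ indices.

For each $k$, we construct points $y_l^k\in\operatorname{conv}Y_l$, $l<k$, with sum zero, and a set $I_k$ of at most $2n$ indices outside which $y_l^k\in Y_l$. Start with $I_0=\emptyset$. To pass from $k$ to $k+1$, append the point $0\in\operatorname{conv}Y_k$ and apply the lemma to the terms indexed by $I_k\cup\{k\}$. Leave the other terms unchanged, and let $I_{k+1}\subset I_k\cup\{k\}$ consist of the exceptional indices.

Finally, set $y_l=y_l^N$ for $l\notin I_N$, and choose any $y_l\in Y_l$ for $l\in I_N$. Pick $\xi_l$ with $\delta_l(\xi_l)=y_l$. If $l<k$ and $l\notin I_k$, the $l$th term is never changed after step $k$, so $y_l=y_l^k$. Therefore

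$$|\mathbf d_k|=\Bigl|\sum_{l\in I_k}(y_l-y_l^k)\Bigr|\le4n\max_l\beta_l\le ch^2,$$

and (2.9) completes the proof. ∎

Part (a) needs no information about the solution. Part (b) is an existence statement, and we do not give a way to find its parameters without knowing the solution.
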